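# Learning under a Persistent Atmosphere and the Required Strength of Confidence

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker repeatedly chooses between a safe action and an uncertain action with i.i.d. payoffs. She experiments when the social atmosphere is favorable relative to her state of mind, which accumulates her payoffs between two barriers. Matsushima (1998a) characterized long-run efficiency, as the barriers recede, for payoffs $\pm1$ and independent contexts with a regular lower tail. We give necessary and sufficient conditions for an arbitrary stationary atmosphere. Learning is efficient for all payoffs whose losses have an exponential moment if and only if an index of the duration of gloomy spells vanishes in probability. It is efficient for all payoffs with a finite mean if and only if certain recovery times are of the order of the distance between the barriers. The earlier theorem is a special case, and we identify exactly the atmospheres for which each of its two conclusions holds.

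**JEL Classification Numbers:** D81, D83.

**Key Words:** Bandit Problem, Adaptive Learning, Persistent Atmosphere, Strength of Confidence, Heavy Tails.

## 1. Introduction

This paper studies a Bandit problem with one safe action and one uncertain action, in which the willingness to experiment depends on the mood of the society. We ask exactly when an adaptive learner comes to choose the better action, if the mood may persist and losses may be large.

Think of an entrepreneur who has been discouraged by a run of failures. Only a new success can restore her confidence, and she will not try again until the business climate is unusually good. Her prospects depend on how long she has to wait for such a climate. If sentiment moves in waves, as Keynes (1936) suggested, the wait can be far longer than the frequency of good periods indicates. Her prospects also depend on whether one disaster can undo years of success.

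We use the model of Matsushima (1998a). A state of mind moves between a lower and an upper barrier, and the decision maker experiments when the current context does not exceed it. His main theorem assumes payoffs $\pm1$ and i.i.d. contexts whose distribution function satisfies $F(c-1)/F(c)\to\beta>0$ as $c\to-\infty$. If $\beta=1$, every sequence of rules with receding barriers is efficient. If $\beta<1$, efficiency is equivalent to the *strongest confidence*: the share of the state space above zero must tend to one.

We allow any stationary sequence of contexts, with no assumption on its tail, mixing or ergodicity, and any i.i.d. payoffs with a finite mean and a possibility of loss. There are three findings.

First, suppose that losses have an exponential moment. The atmosphere then matters only through a random *drought index*. When the uncertain action is the better one, the long-run probability of choosing it is, apart from a boundary case, the probability that this index lies below the Lundberg exponent of the payoffs. Efficiency for all such payoffs means exactly that the index vanishes in probability.

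Second, efficiency for all payoffs with a finite mean has a different exact criterion, stated in terms of the time needed to climb from one barrier to the other. Under a mild side condition, the criterion extends to losses with a finite $k$-th moment. In Matsushima's setting with $0<\beta<1$, the upper barrier must then be exponentially large in the depth of the lower one.

Third, the marginal distribution of contexts never guarantees efficiency. For every full-support marginal and every sequence of rules, there is a Markov atmosphere under which the long-run probability of experimenting tends to zero.

Besides Matsushima (1998a), the closest work is Matsushima (1998b). According to its abstract, which is all that we have seen, it characterizes efficient Markov rules when payoffs and contexts follow unknown probability functions. We therefore claim no priority over it for independent contexts with light-tailed payoffs. The asymmetry that drives the model, namely that pessimism suppresses the evidence that would correct it, is the hot stove effect of Denrell and March (2001) and Denrell (2005, 2007). Cover and Hellman (1970) showed how a designer of a finite-memory bandit rule can exploit states that are rarely left; Berg, Ordentlich and Shayevitz (2024) survey that literature. Here the exit times are imposed by the society.

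With independent contexts, one can compute the stationary distribution by weighting each state by the reciprocal of its probability of experimenting. Under serial dependence the state of mind is not a Markov chain, and this method is unavailable. We replace it by two counting inequalities. The facts that we use about random walks are classical and are credited where they appear.

Sections 2 and 3 describe the environment and the learning rule. Section 4 states the main theorem and its corollaries, and Section 5 proves the theorem. Section 6 discusses what persistence permits and rules out.

## 2. Bandit Problem

In each period $t\ge1$ the decision maker sees an integer *context* $c(t)$. Smaller contexts are more favorable. The sequence $(c(t))_{t\in\mathbb Z}$ is stationary, and we call its law the *atmosphere*. Write $F(x)=\Pr\{c(0)\le x\}$.

She then either *abstains*, taking the safe payoff $0$, or *experiments*, taking the uncertain payoff $v(t)$. The payoff $v(t)$ has distribution $P$ and is independent of the history, which consists of the contexts up to period $t$ and the payoffs $v(1),\dots,v(t-1)$. Later contexts may depend on earlier payoffs. Our results hold for every joint law with these properties.

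Throughout, $P$ has a finite mean $\mu$ and $P(v<0)>0$. With $v^-=\max(-v,0)$, we consider three classes of such distributions:

- $\mathcal P_B$, the *binary* payoffs, equal to $1$ with probability $p\in(0,1)$ and to $-1$ otherwise;
- $\mathcal P_L$, the payoffs with *light-tailed losses*, meaning that $Ee^{-sv}<\infty$ for some $s>0$;
- $\mathcal P_k$, for real $k\ge1$, the payoffs with $E(v^-)^k<\infty$.

Thus $\mathcal P_B\subset\mathcal P_L\subset\mathcal P_k\subset\mathcal P_1$, and $\mathcal P_1$ contains every distribution under consideration.

## 3. Learning Rule

A *learning rule* is a pair of integers $\Gamma=(a,b)$ with $a<0<b$. Its width is $w=b-a$. The *state of mind* $x(t)\in[a,b]$ starts at an arbitrary point. The decision maker experiments if and only if $c(t)\le x(t)$, and in that case
$$x(t+1)=\max\{a,\min\{b,\,x(t)+v(t)\}\}.$$
Otherwise $x(t+1)=x(t)$. Since contexts are integers, her choice depends on the state only through its *level* $\lfloor x(t)\rfloor$.

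For a sequence of events $E_t$, put
$$\operatorname{fr}\{E_t\}=\limsup_{N\to\infty}\frac1N\sum_{t=1}^N\Pr(E_t).$$
The upper and lower long-run probabilities of experimenting are
$$\Lambda^+=\operatorname{fr}\{\text{she experiments in }t\},\qquad \Lambda^-=1-\operatorname{fr}\{\text{she abstains in }t\}.$$
In the setting of Matsushima (1998a), both equal his stationary probability $\Lambda$.

A *sequence of learning rules* $\Gamma^\infty=(a_m,b_m)_{m\ge1}$ is always assumed to satisfy $a_m\to-\infty$ and $b_m\to\infty$. Its *strength of confidence* is $\gamma_m=b_m/w_m$. We drop the subscript $m$ when the rule is fixed.

**Definition:** Given the atmosphere, $\Gamma^\infty$ is *efficient for* a class $\mathcal P$ if, for every $P\in\mathcal P$,
$$\Lambda_m^-\to1\ \text{ when }\mu>0,\qquad \Lambda_m^+\to0\ \text{ when }\mu<0.$$

## 4. The Main Theorem

We need one index for the payoffs and two for the atmosphere.

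First, for $P\in\mathcal P_L$ with $\mu>0$, the *Lundberg exponent* is
$$\theta=\sup\{s\ge0:Ee^{-sv}\le1\}\in(0,\infty).$$
For binary payoffs, $\theta=\log\frac p{1-p}$.

Second, for an integer $x$, let
$$T_x(t)=\min\{s\ge1:c(t-s+1)\le x\},$$
with $\min\emptyset=\infty$. This is the age of the current *drought* at level $x$, that is, of the spell in which a decision maker at that level would not experiment. The *drought index* is
$$\kappa_m(t)=\max_{a_m\le x<b_m}\frac{\log T_x(t)}{b_m-x}.$$
Its distribution does not depend on $t$. We write $T_x=T_x(0)$ and $\kappa_m=\kappa_m(0)$.

Third, for a positive integer $q$, a *$q$-ladder* is a sequence of periods $t_1<\dots<t_{qw}$ with
$$c(t_i)\le a+\lfloor(i-1)/q\rfloor\quad\text{for all }i.$$
The *recovery time* $R^q_m$ is the least $n$ such that periods $1,\dots,n$ contain a $q$-ladder for $\Gamma_m$. It is the time needed to climb from $a_m$ to $b_m$ if every experiment pays $1/q$.

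To interpret $\kappa_m$, compare it with the deterministic index
$$\bar\kappa_m=\max_{a_m\le x<b_m}\frac{\log(1/F(x))}{b_m-x}.$$
Let $A(\ell)$ be the supremum of $|\Pr(B\cap B')-\Pr(B)\Pr(B')|$ over events $B$ determined by the contexts up to period $0$ and $B'$ determined by those from period $\ell$ on. Call the atmosphere *rapidly mixing* if $A(\ell)$ decays faster than every power of $\ell$. Independent contexts are one example, and a rounded stationary Gaussian AR(1) process is another.

**Lemma 1:** *Let $\alpha,\varepsilon>0$. If $\bar\kappa_m\ge\alpha$ for all $m$, then $\Pr\{\kappa_m\le\alpha-\varepsilon\}\to0$. If the atmosphere is rapidly mixing and $\bar\kappa_m\le\alpha$ for all $m$, then $\Pr\{\kappa_m>\alpha+\varepsilon\}\to0$.*

**Proof:** For the first claim, choose $x_m=b_m-j_m$ with $1\le j_m\le w_m$ and $F(x_m)\le e^{-\alpha j_m}$. Then $x_m$ is bounded above, so $j_m\to\infty$. Stationarity gives $\Pr\{T_x\le h\}\le hF(x)$. Hence
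$$\Pr\{\kappa_m\le\alpha-\varepsilon\}\le e^{(\alpha-\varepsilon)j_m}F(x_m)\le e^{-\varepsilon j_m}\to0.$$

For the second claim, let $u_n$ be the probability that $n$ contexts spaced $\ell$ periods apart all exceed $x$. Then $u_{n+1}\le(1-F(x))u_n+A(\ell)$, so $u_n\le e^{-nF(x)}+A(\ell)/F(x)$. Take $x=b_m-j$, $n=\lfloor e^{(\alpha+\varepsilon/2)j}\rfloor$ and $\ell=\lfloor e^{\varepsilon j/2}\rfloor$. Since $F(x)\ge e^{-\alpha j}$,
$$\Pr\{T_{b_m-j}>e^{(\alpha+\varepsilon)j}\}\le\exp(-ne^{-\alpha j})+e^{\alpha j}A(\ell).$$
The right side is summable in $j$ and does not depend on $m$. Its sum over $j>b_m/2$ therefore vanishes. For $j\le b_m/2$ we have $T_{b_m-j}=1$ unless $c(0)>b_m/2$, an event whose probability vanishes. **Q.E.D.**

We say that $X_m$ is *bounded in probability* if $\lim_{M\to\infty}\limsup_m\Pr\{X_m>M\}=0$. The main result is the following.

**Theorem 2:** *Fix any stationary atmosphere and any sequence of learning rules $\Gamma^\infty$.*

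(i) *Let $P\in\mathcal P_L$, $\mu>0$ and $\varepsilon>0$. There is a constant $C$, depending only on $P$ and $\varepsilon$, such that for every $m$,*
$$\Pr\{\kappa_m\le\theta-\varepsilon\}-e_m\ \le\ \Lambda_m^-\ \le\ \Lambda_m^+\ \le\ \Pr\{\kappa_m\le\theta+\varepsilon\}+e_m,$$
*where $e_m=1-F(b_m/2)+Ce^{-\varepsilon b_m/4}\to0$.*

(ii) *The following are equivalent: $\Gamma^\infty$ is efficient for $\mathcal P_B$; it is efficient for $\mathcal P_L$; $\kappa_m\to0$ in probability.*

(iii) *Let $k\ge1$, and suppose that*
$$\lim_{x\to-\infty}|x|^{k-1}F(x)=0\quad\text{or}\quad\liminf_m\gamma_m>0.\tag{1}$$
*Then $\Gamma^\infty$ is efficient for $\mathcal P_k$ if and only if $R_m^q/w_m^k$ is bounded in probability for every $q$. Condition (1) always holds when $k=1$.*

Part (i) describes a race. A decision maker at the top needs about $e^{\theta(b-x)}$ experiments to fall to level $x$. If a drought at that level lasts much longer, she falls into it and stays there. If no drought does, she keeps experimenting. In particular, if $\kappa_m$ converges in distribution to $\kappa$ on $[0,\infty]$ and $\Pr\{\kappa=\theta\}=0$, then
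$$\Lambda_m^\pm\to\Pr\{\kappa<\theta\}.$$
In part (iii), one large loss can send her from the top to the bottom, and she must recover before the next one arrives.

Applying Lemma 1 along subsequences and using parts (i) and (ii), we obtain the first corollary.

**Corollary 3:** *For every atmosphere, $\bar\kappa_m\to0$ is necessary for efficiency for $\mathcal P_B$. For a rapidly mixing atmosphere it is also sufficient for efficiency for $\mathcal P_L$. If the atmosphere is rapidly mixing, $\bar\kappa_m\to\bar\kappa\in[0,\infty]$, $P\in\mathcal P_L$ and $\mu>0$, then $\Lambda_m^\pm\to1$ when $\theta>\bar\kappa$, and $\Lambda_m^\pm\to0$ when $\theta<\bar\kappa$.*

To recover Matsushima's theorem, suppose that $F(c-1)/F(c)\to\beta\in(0,1]$. For each $\varepsilon>0$ there is then a constant $K$ with
$$|\log(1/F(x))-x^-\log(1/\beta)|\le\varepsilon x^-+K\quad\text{for all integers }x.$$
The levels $x\ge b_m/2$ contribute at most $\log(1/F(b_m/2))\to0$ to $\bar\kappa_m$. At the other levels, $b_m-x\ge\max(b_m/2,x^-)$. Therefore
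$$\bar\kappa_m=(1-\gamma_m)\log(1/\beta)+o(1).$$
Independent contexts and binary payoffs now give Theorem 2 and, for $p>1/2$, the threshold in Proposition 5 of Matsushima (1998a).

The corollary also covers thinner tails, which his theorem leaves out. If $\log(1/F(x))\sim\lambda|x|^r$ with $\lambda>0$ and $r>1$, the same division of levels shows that $\bar\kappa_m\to0$ if and only if $|a_m|^r/b_m\to0$. For a Gaussian AR(1) atmosphere the criterion is $a_m^2/b_m\to0$. Efficient sequences exist, but $\gamma_m\to1$ is not enough.

The next corollary gives the exact range of validity of Matsushima's two conclusions. Put $Y_n=(\log T_{-n})/n$.

**Corollary 4:** *Let efficiency refer to $\mathcal P_B$, or equivalently to $\mathcal P_L$.*

(iv) *Every sequence of learning rules is efficient if and only if $Y_n\to0$ almost surely.*

(v) *The efficient sequences are exactly those with $\gamma_m\to1$ if and only if $Y_n$ is bounded in probability and has no subsequence tending to $0$ in probability.*

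**Proof:** If $Y_n\to0$ almost surely, then for each $\varepsilon>0$ there is a finite random $K$ with $\log T_x\le\varepsilon x^-+K$ for all $x$. Once $b_m\ge2c(0)$, this gives $\kappa_m\le\varepsilon+2K/b_m$. Hence $\kappa_m\to0$.

Otherwise $\Pr\{\limsup Y_n>\varepsilon\}>\delta$ for some $\varepsilon,\delta>0$. Take $b_m=m$, and take $a_m<-m$ so low that $\max_{m\le n\le|a_m|}Y_n>\varepsilon$ with probability above $\delta$. On that event $\kappa_m>\varepsilon/2$. This proves (iv).

For (v), observe that
$$(1-\gamma_m)Y_{|a_m|}\ \le\ \kappa_m\ \le\ \frac{2|a_m|}{b_m}Y_{|a_m|},$$
where the first inequality always holds and the second holds when $c(0)\le b_m/2$. These bounds prove the "if" part. Conversely, if $Y_{n_i}\to0$ in probability, the rules $(-n_i,n_i)$ are efficient although $\gamma_i=1/2$. If $Y_n$ is not bounded in probability, choose $\delta>0$ and $n_i\to\infty$ with $\Pr\{Y_{n_i}>i\}>\delta$. The rules $(-n_i,in_i)$ have $\gamma_i\to1$ but are not efficient. **Q.E.D.**

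For independent contexts, part (iii) becomes explicit.

**Corollary 5:** *Suppose that contexts are i.i.d. and (1) holds. Then $\Gamma^\infty$ is efficient for $\mathcal P_k$ if and only if*
$$\sum_{x=a_m}^{b_m-1}\frac1{F(x)}=O(w_m^k).$$
*If $F(c-1)/F(c)\to\beta\in(0,1)$, this is equivalent to $1/F(a_m)=O(b_m^k)$.*

**Proof:** If $F$ vanishes somewhere, the sum and $R_m^q$ are eventually infinite. Otherwise $R_m^q$ is a sum of independent geometric variables. Its mean is $q$ times the displayed sum, and its variance is at most $(ER_m^q)^2/q$. Markov's inequality gives sufficiency. For $q=8$, Chebyshev's inequality gives $\Pr\{R_m^q\ge ER_m^q/2\}\ge1/2$, and hence necessity.

When $0<\beta<1$, the sum lies between $1/F(a_m)$ and a constant multiple of $1/F(a_m)+b_m$. Finally, $1/F(a_m)=O(w_m^k)$ forces $|a_m|=O(\log w_m)$, and so $w_m\sim b_m$. **Q.E.D.**

For example, let $0<\beta<1$. The rules $(-m,m^2)$ have the strongest confidence and are efficient for binary payoffs. They are not efficient for any $\mathcal P_k$.

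## 5. Proof of the Main Theorem

Fix a stopping time. List the payoffs of the experiments made from that period on as $\xi_1,\xi_2,\dots$, appending independent draws from $P$ if she ever stops experimenting. Each decision is made before its payoff is drawn. By Doob's optional skipping theorem, the $\xi_n$ are therefore i.i.d. with distribution $P$ and independent of the history at the stopping time. Unless stated otherwise, the list starts in period $1$.

Let $y_0$ be the state at the stopping time, and define
$$y_n=\max\{a,\min\{b,y_{n-1}+\xi_n\}\},\qquad S_n=\xi_1+\dots+\xi_n,\qquad W_n=\max_{0\le i\le n}S_i-S_n,$$
with $S_0=0$. Thus $y_n$ is the state after $n$ experiments. If $y_0=b$, induction gives $y_n\ge b-W_n$, with equality until the lower barrier is reached. For $j\ge1$, put
$$H(j)=E\min\{n:W_n>j-1\}.$$
For $j\le w$, this is the expected number of experiments needed to fall from $b$ to level $b-j$ or below. It is the average run length of the cumulative-sum scheme of Page (1954).

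The first lemma is a form of the classical Cramér–Lundberg estimate; see Asmussen (2003). We include the usual change-of-measure proof.

**Lemma 6:** *For every $P$, $H(j)\le e^{Kj}$ for some constant $K$. If $P\in\mathcal P_L$ and $\mu>0$, then $H(j)\ge\frac12e^{\theta(j-1)}$, and $H(j)=O(e^{\theta'j})$ for every $\theta'>\theta$.*

**Proof:** Choose $\eta>0$ with $\pi=P(v\le-\eta)>0$. A run of $n=\lceil j/\eta\rceil$ such payoffs pushes $W$ above $j-1$. Considering disjoint blocks of $n$ payoffs gives $H(j)\le n\pi^{-n}$.

Now let $P\in\mathcal P_L$ and $\mu>0$. By Fatou's lemma $Ee^{-\theta v}\le1$, so $e^{-\theta S_n}$ is a supermartingale. Its maximal inequality, applied from each of $N$ starting points, gives
$$\Pr\{\max_{n\le N}W_n>j-1\}\le Ne^{-\theta(j-1)}.$$
Hence $H(j)\ge\sum_{N\ge0}\max\{0,1-Ne^{-\theta(j-1)}\}\ge\frac12e^{\theta(j-1)}$.

Given $\theta'>\theta$, choose $M$ so that $\varphi(s)=E[e^{-sv};|v|\le M]$ satisfies $\varphi(\theta')>1$. This function is strictly convex, with $\varphi(0)\le1$ and $\varphi(\theta)\le1$. So there is $s\in[\theta,\theta')$ with $\varphi(s)=1$ and $\nu=\varphi'(s)>0$. The distribution
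$$Q(dv)=e^{-sv}1_{\{|v|\le M\}}P(dv)$$
has mean $-\nu$. Under $Q$, for large $j$, the walk $S$ passes below $-(j-1)$ within $n=\lceil2j/\nu\rceil$ steps with probability at least $1/2$. Its overshoot is at most $M$. Changing measure at the passage time, the same event has probability at least $\frac12e^{-s(j+M)}$ under $P$. Disjoint blocks give $H(j)\le2ne^{s(j+M)}=O(e^{\theta'j})$. **Q.E.D.**

The theorem rests on the following proposition.

**Proposition 7:**

(vi) *If $\mu<0$, then $\Lambda_m^+\to0$.*

(vii) *Under the assumptions of part (i), and with $e_m$ as there,*
$$\operatorname{fr}\{\text{she abstains in }t,\ \kappa_m(t)\le\theta-\varepsilon\}\le e_m,$$
$$\operatorname{fr}\{\text{she experiments in }t,\ \kappa_m(t)>\theta+\varepsilon\}\le e_m.$$

(viii) *If $\liminf\gamma_m>0$ and $R_m^q/w_m^k$ is bounded in probability for every $q$, then $\Lambda_m^-\to1$ for every $P\in\mathcal P_k$ with $\mu>0$.*

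(ix) *If $R_m^q/w_m^k$ is not bounded in probability for some $q$, then $\liminf\Lambda_m^+<1$ for some $P\in\mathcal P_k$ with $\mu>0$.*

Part (vii) says more than part (i), since it identifies the periods in which she experiments.

**Proof of Theorem 2:** Part (i) follows from (vii) and the stationarity of $\kappa_m(t)$.

If $\kappa_m\to0$ in probability, then (i) with $\varepsilon=\theta/2$, together with (vi), gives efficiency for $\mathcal P_L$ and hence for $\mathcal P_B$. Otherwise there are $\varepsilon,\delta>0$ such that $\Pr\{\kappa_m>2\varepsilon\}\ge\delta$ for infinitely many $m$. For the binary payoff with $\theta=\varepsilon$, part (i) gives $\Lambda_m^+\le1-\delta+e_m$ for these $m$. This proves (ii).

Necessity in (iii) is (ix). Sufficiency follows from (vi) and (viii) once we know that $\liminf\gamma_m>0$. By (1), we may assume that $|x|^{k-1}F(x)\to0$. Suppose that $|a_m|\ge w_m/2$ along a subsequence. A $1$-ladder contains at least $|a_m|/2$ contexts not exceeding $a_m/2$. By Markov's inequality, for every $M$ and along that subsequence,
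$$\Pr\{R_m^1\le Mw_m^k\}\le\frac{2Mw_m^kF(a_m/2)}{|a_m|}\le2^{k+1}M|a_m|^{k-1}F(a_m/2)\to0.$$
This contradicts boundedness in probability. So $\gamma_m>1/2$ for all large $m$. **Q.E.D.**

It remains to prove Proposition 7. The next lemma shows that short droughts account for little abstention.

**Lemma 8:** *If $\mu>0$, there is a constant $C_0$, depending only on $P$, such that for every rule, every $j\in\{1,\dots,w\}$ and every $h>0$,*
$$\operatorname{fr}\{\text{she abstains in }t,\ \lfloor x(t)\rfloor=b-j,\ T_{b-j}(t)\le h\}\le\frac{C_0h}{H(j)}.$$

**Proof:** Divide time into spells, each ending with an experiment; the last spell may be endless. The state is $y_{n-1}$ throughout the $n$-th spell. If a spell is spent at level $b-j$ and she abstains in its $i$-th period $t$, then $T_{b-j}(t)>i$. So each such spell contributes at most $h$ periods to the event. At most $N$ spells begin by period $N$. It therefore suffices to show that
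$$\limsup_N\frac{EV_N}{N}\le\frac{C_0}{H(j)},\qquad\text{where }V_N=\#\{n<N:\lfloor y_n\rfloor=b-j\}.\tag{2}$$

Since $S_n\to\infty$ almost surely, there is $n_0$ with $\Pr\{S_n\ge1\text{ for all }n\ge n_0\}\ge1/2$. Until it hits $b$, the walk $y$ satisfies $y_n\ge y_0+S_n$. In particular it hits $b$ almost surely. Started at level $b-j$, it makes at most $n_0$ visits to that level before hitting $b$, with probability at least $1/2$. By the strong Markov property, it makes more than $in_0$ such visits with probability at most $2^{-i}$. From any starting point, the expected number of visits before hitting $b$ is thus at most $2n_0$.

Let $\rho_1$ be the first time that $y$ is at $b$. Let $\sigma_i$ be the first time after $\rho_i$ that $y$ is at level $b-j$ or below, and $\rho_{i+1}$ the first time after $\sigma_i$ that it is at $b$. The differences $\sigma_i-\rho_i$ are i.i.d. with mean $H(j)$. By the elementary renewal theorem, $K_N=\#\{i:\sigma_i<N\}$ satisfies $\limsup EK_N/N\le1/H(j)$.

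Visits to level $b-j$ occur only before $\rho_1$ or in the intervals $[\sigma_i,\rho_{i+1})$. Conditioning at each $\sigma_i$ gives $EV_N\le2n_0(1+EK_N)$. This proves (2) with $C_0=2n_0$. **Q.E.D.**

The next lemma is the counterpart: long droughts contain few experiments.

**Lemma 9:** *For every $P$, every rule, every $j\in\{1,\dots,w\}$ and every $h\ge1$,*
$$\operatorname{fr}\{\text{she experiments in }t,\ T_{b-j}(t)>h\}\le\frac{H(j)}h.$$

**Proof:** Consider the maximal runs of periods $t\ge1$ in which $T_{b-j}(t)>h$. Each run begins at a stopping time. If a run begins at $t>1$, then $T_{b-j}$ takes the values $1,\dots,\lfloor h\rfloor$ in the preceding $\lfloor h\rfloor$ periods. The beginnings of runs are therefore more than $h$ apart, and at most $1+N/h$ runs begin by period $N$.

Within a run every context exceeds $b-j$. So she makes no further experiment in the run once her level is $b-j$ or below. The updating map is nondecreasing in the state. Hence, with the same payoffs, she reaches such a level in no more experiments than she would from $b$. Conditional on the history at its beginning, a run thus contains at most $H(j)$ experiments in expectation. Summing over runs bounds the expected count up to period $N$ by $(1+N/h)H(j)$. **Q.E.D.**

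We turn to heavy tails. The next lemma shows that each ladder gives a fixed chance of a full recovery. A *window* is a set of consecutive periods.

**Lemma 10:** *Let $\mu>1/q$ and $\delta=\Pr\{S_n\ge n/q\text{ for all }n\}$. Then $\delta>0$. Given $n$ consecutive windows of length $D$, the state equals $b$ in one of their periods, or in the period following them, with probability at least*
$$1-n\Pr\{R^q>D\}-(1-\delta)^n.$$

**Proof:** The walk $S_n-n/q$ has positive drift, so it stays nonnegative with positive probability.

Say that a window *fails* if it contains a $q$-ladder but the state differs from $b$ throughout the window and in the next period. List the payoffs from the beginning of the window. We claim that failure is impossible if $S_i\ge i/q$ for all $i$.

Suppose that both hold. The upper barrier is not reached, so after $i$ experiments in the window the state is at least $a+i/q$. Let $t_1<\dots<t_{qw}$ be the ladder. If she has made at least $i-1$ experiments in the window before $t_i$, then
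$$x(t_i)\ge a+(i-1)/q\ge c(t_i),$$
and she experiments in $t_i$. By induction she makes at least $qw$ experiments. The state then reaches $a+w=b$, a contradiction.

Thus each window fails with conditional probability at most $1-\delta$, given the history at its beginning. Whether it fails is known at the beginning of the next window. So all $n$ windows fail with probability at most $(1-\delta)^n$. By stationarity, the probability that some window has no ladder is at most $n\Pr\{R^q>D\}$. **Q.E.D.**

The last lemma shows that deep falls are rare.

**Lemma 11:** *If $P\in\mathcal P_k$ and $\mu>0$, there is a random variable $Z\ge0$ with $EZ^k<\infty$ such that, for all $n\ge1$ and $d>0$,*
$$\Pr\{\max_{i\le n}W_i>d\}\le n\Pr\{Z>d\}.$$

**Proof:** Put $\tau=\min\{n:S_n>0\}$ and $Z=\sum_{i\le\tau}\xi_i^-$. We use two results of Gut (2009), both valid for $k\ge1$.

- If $\mu>0$ and $E(\xi_1^-)^k<\infty$, then $E\tau^k<\infty$ (Chapter 3, Theorem 3.1).
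- A sum of i.i.d. variables with a finite $k$-th moment, stopped at a stopping time with a finite $k$-th moment, has a finite $k$-th moment (Chapter 1, Theorem 5.2).

Hence $EZ^k<\infty$. The successive strict maxima of $S$ divide the walk into i.i.d. cycles. In each cycle, $W$ starts at $0$ and is bounded by that cycle's copy of $Z$. The first $n$ steps involve at most $n$ cycles. **Q.E.D.**

**Proof of Proposition 7:**

*Part (vi).* Fix $J>0$. An experiment at a state not exceeding $a+J$ requires $c(t)\le a+J$. Such experiments have frequency at most $F(a+J)$.

For the other experiments, iterate the inequality $y_n-a\le\max\{y_{n-1}-a+\xi_n,0\}$ to get
$$y_n-a\le\max\Big\{w+S_n,\ \max_{0\le i\le n}(S_n-S_i)\Big\}.$$
The first term tends to $-\infty$, and the second is distributed as $\max_{0\le i\le n}S_i$. At most $N$ experiments occur in $N$ periods, so
$$\Lambda_m^+\le F(a_m+J)+\Pr\{\sup_iS_i>J\}.$$
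The supremum is finite almost surely. Let $m\to\infty$ and then $J\to\infty$.

*Part (vii).* The event $c(t)>b/2$ has probability $1-F(b/2)$. We work outside it.

Suppose that she abstains and $\kappa_m(t)\le\theta-\varepsilon$. Her level is then $b-j$ for some $j>b/2$, and $T_{b-j}(t)\le e^{(\theta-\varepsilon)j}$. By Lemmata 6 and 8, the frequency of this event is at most $2C_0e^{\theta}e^{-\varepsilon j}$.

Suppose that she experiments and $\kappa_m(t)>\theta+\varepsilon$. Since $T_{b-j}(t)=1$ for $j\le b/2$, there is $j>b/2$ with $T_{b-j}(t)>e^{(\theta+\varepsilon)j}$. By Lemma 9, and Lemma 6 with $\theta'=\theta+\varepsilon/2$, the frequency of this event is at most $C_1e^{-\varepsilon j/2}$. Here $C_1$ depends only on $P$ and $\varepsilon$.

Summing over $b/2<j\le w$ gives both inequalities.

*Part (viii).* Choose $q$ with $1/q<\mu$. Fix $n$ and $M$, and put $D_m=\lceil Mw_m^k\rceil$. For $t>nD_m$, apply Lemma 10 to the $n$ windows immediately preceding $t$.

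If the state equals $b_m$ in some period from $t-nD_m$ to $t$, list the payoffs from the first such period. At most $nD_m$ experiments follow before period $t$, so $x(t)\ge b_m-\max_{i\le nD_m}W_i$. Moreover, she experiments whenever $x(t)\ge b_m/2\ge c(t)$. By Lemmata 10 and 11,
$$1-\Lambda_m^-\le n\Pr\{R_m^q>D_m\}+(1-\delta)^n+nD_m\Pr\{Z>b_m/2\}+1-F(b_m/2).$$
We have $D_m=O(b_m^k)$ because $\liminf\gamma_m>0$. Also $d^k\Pr\{Z>d\}\to0$ because $EZ^k<\infty$. So the last two contributions vanish as $m\to\infty$. Letting $M\to\infty$ and then $n\to\infty$ gives $\Lambda_m^-\to1$.

*Part (ix).* There are $\delta>0$ and a subsequence of rules with distinct widths, relabeled by $i=1,2,\dots$, such that
$$\Pr\{R_i^q>D_i\}>\delta,\qquad D_i=\lceil4^iw_i^k\rceil.$$
Let $v$ equal $-w_i$ with probability $\pi_i=2^{-i}/(4qw_i^k)$ for each $i$, and let it equal $1/q$ with the remaining probability. Then $E(v^-)^k=1/(4q)$ and
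$$\mu\ge\frac3{4q}-\frac1{4q}>0.$$

Consider rule $i$ and a window of length $D_i$, and list the payoffs from the beginning of the window. Let $N_1$ be the index of the first payoff equal to $-w_i$. This payoff sends the state to $a_i$. Let $N_2$ be the number of further steps until $y$ reaches $b_i$. We have $EN_1=1/\pi_i$, and Wald's identity gives $EN_2\le(w_i+1)/\mu$. Hence $E(N_1+N_2)=o(D_i)$ as $i\to\infty$.

During the climb from $a_i$ to $b_i$, all states are multiples of $1/q$ and all upward steps equal $1/q$. Take any integer $x\in[a_i,b_i-1]$. Between her first arrivals at $x$ and at $x+1$, she makes at least $q$ experiments, all in contexts not exceeding $x$. The periods of the climb therefore contain a $q$-ladder.

Consequently, a window without a $q$-ladder contains fewer than $N_1+N_2$ experiments. The expected number of experiments in any window of length $D_i$ is thus at most $(1-\delta)D_i+E(N_1+N_2)$. Dividing time into such windows gives $\Lambda_i^+\le1-\delta+o(1)$. **Q.E.D.**

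## 6. Discussion: Persistent Atmosphere

Under independence, favorable contexts need only be frequent enough: when $\beta=1$, every sequence of rules is efficient for binary payoffs. One may ask whether some marginal distribution, combined with enough confidence, protects the decision maker against persistence as well. The answer is negative.

**Proposition 12:** *Let $f$ be a probability function that is positive on all integers, and let $\Gamma^\infty$ be any sequence of learning rules. There is a stationary, irreducible, aperiodic and reversible Markov atmosphere with marginal $f$ under which $\Lambda_m^+\to0$ for every $P\in\mathcal P_1$.*

**Proof:** Put $h_m=\exp(w_m^2)$. Let $L(c)$ be the maximum of $1$ and of those $h_m$ for which $a_m\ge c$. It is finite because $a_m\to-\infty$. From context $c$, let the chain stay put with probability $1-1/L(c)$. Otherwise let it draw the next context from the distribution proportional to $f/L$. This chain is irreducible and aperiodic, and it satisfies detailed balance with respect to $f$.

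If $T_{a_m}\le h_m$, then either $c(0)\le a_m$, or the chain has left the set $\{c\le a_m\}$ in one of fewer than $h_m$ preceding steps. In any given step, such an exit has probability at most
$$\sum_{c\le a_m}\frac{f(c)}{L(c)}\le\frac{F(a_m)}{h_m}.$$
So $\Pr\{T_{a_m}\le h_m\}\le2F(a_m)$. Lemmata 6 and 9 now give
$$\Lambda_m^+\le2F(a_m)+\frac{H(w_m)}{h_m}\to0.$$
**Q.E.D.**

If the atmosphere is fixed first, the conclusion is reversed, provided that droughts end.

**Proposition 13:** *If $T_x<\infty$ almost surely for every $x$, some sequence of learning rules is efficient for $\mathcal P_1$. Otherwise no sequence is efficient even for $\mathcal P_B$.*

**Proof:** If $\Pr\{T_x=\infty\}>0$ for some $x$, then $\kappa_m=\infty$ with at least this probability for all large $m$. Part (ii) of Theorem 2 gives the second claim.

Suppose that every $T_x$ is finite almost surely. By the ergodic theorem, the frequency of contexts not exceeding $x$ converges almost surely. The limit is positive, since on the invariant event where it is zero we have $T_x=\infty$ almost surely.

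Take $a_m=-m$. Choose $b_m\ge m$ so large that, with probability at least $1-1/m$, the first $b_m$ periods contain $m^2$ contexts not exceeding $-m$. For $m\ge q$, these periods supply the part of a $q$-ladder below zero. The ladder is then complete by the time that $(q+1)b_m$ contexts not exceeding $0$ have occurred. That time is $O(b_m)$ almost surely. Hence $R_m^q/w_m$ is bounded in probability for every $q$, and part (iii) of Theorem 2 applies with $k=1$. **Q.E.D.**

Thus enough confidence overcomes any given atmosphere in which droughts end, but no amount fixed in advance overcomes all of them.

Some questions remain open. Part (i) does not determine the limit when the drought index has limiting mass exactly at $\theta$. For $k>1$, when both alternatives in (1) fail, we have proved only that the recovery condition is necessary. Finally, the payoffs are independent over time throughout. If they were persistent too, the timing of experiments would affect what the decision maker observes, and a further argument would be needed.
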